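\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\St}{\mathtt{S}}
\newcommand{\Xt}{\mathtt{X}}
\newcommand{\Yt}{\mathtt{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\reff}{\rho_{\mathrm{eff}}}
\allowdisplaybreaks

\title{The Decay Ratio of the A-SIYS Epidemic on Temporal Networks: Order of the Mean-Field Error and the Effect of Large Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

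\begin{document}
\maketitle

\begin{abstract}
We consider the activity-driven adaptive SIYS (A-SIYS) epidemic on $n$ nodes, in which node $i$ has activity rate $a_i$ and invites $m_i$ others when active. Hota and Gupta showed that the decay ratio $\alpha$ of this Markov chain is at most the spectral radius $\rho(\A)$ of a mean-field matrix. We determine $\rho(\A)-\alpha$ up to constant factors by an explicit formula. We assume that $n$ is large, that the disease and adaptation parameters stay away from degenerate values, and that the mean square of $a_im_i$ is of order one. The $a_i$ and $m_i$ are otherwise arbitrary. When $\rho(\A)\le1$, the formula gives a necessary and sufficient condition for the mean-field bound to be asymptotically exact.

Under an additional condition, which keeps most products $m_im_j$ away from order $n$ and most $m_i$ below it, we identify $\alpha$ up to $o(1)$ through a different spectral radius. For identical nodes without adaptation and $\sqrt n\ll m\ll n$, the resulting epidemic threshold is twice the mean-field one. Both results also hold for the A-SIS model.
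\end{abstract}

\section{Introduction}

Activity-driven networks \cite{perra} are a standard model of contacts that change as fast as a disease spreads. At each step, node $i$ becomes active with probability $a_i$ and links briefly to $m_i$ random nodes. Ogura, Preciado and Masuda \cite{opm} studied an adaptive SIS (A-SIS) epidemic on these networks through its \emph{decay ratio} $\alpha$, the geometric rate at which infection probabilities vanish. Hota and Gupta \cite{hg} corrected the bound of \cite{opm}, allowed the $m_i$ to differ, and added asymptomatic carriers. Their main result for the resulting A-SIYS model is that $\alpha\le\rho(\A)$ for an explicit $2n\times2n$ matrix $\A$. They do not estimate the error of this bound.

For static networks, spectral bounds of this kind have been sharpened with pair probabilities \cite{ruhi,op,mpo}. Precise results are available on the complete graph, where the decay rate has been computed \cite{vm} and the critical window has width $n^{-1/2}$ \cite{dl,foxall}. For heterogeneous networks, mean-field and numerical studies point to anomalous critical scaling \cite{ferreira} and to localization on hubs \cite{goltsev}. The closest work on activity-driven networks is by Onaga, Gleeson and Masuda \cite{onaga}. Using an approximation by disjoint stars in continuous time, they found that the threshold depends on the number of simultaneous contacts even when the aggregate network is fixed. We know of no earlier matching upper and lower bounds on $\rho(\A)-\alpha$ for the activity-driven models.

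The matrix $\A$ depends on $a_i$ and $m_i$ only through their product, but the epidemic depends on them separately. Suppose that $N$ nodes are infected and that $a_im_i$ is of order one. An infected node can \emph{push} the disease to the $m$ nodes it invites, but such events are rare when $N\ll m$. A susceptible node can \emph{pull} the disease from the nodes it invites, but this route saturates when $N\gg n/m$. (We borrow these terms from rumor spreading \cite{demers}.) The mean-field matrix counts both routes in full, which requires $m\ll N\ll n/m$.

Our first contribution is a formula for the order of $\rho(\A)-\alpha$ for large $n$, under the nondegeneracy conditions of Assumption~\ref{as} (Theorem~\ref{thm:gap}, Section~\ref{sec:gap}). It improves the bound of \cite{hg} by an amount that is optimal up to a constant factor, and it covers hubs, rare large activations and the critical window. Our second contribution identifies $\alpha$ up to $o(1)$ under a separation condition on the $m_i$ (Theorem~\ref{thm:limit}, Section~\ref{sec:limit}). This yields fast eradication in cases where $\rho(\A)$ is well above $1$. Section~\ref{sec:ex} treats the A-SIS model and two examples, and Section~\ref{sec:end} lists what remains open.

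The proofs draw on three classical tools: quasi-stationary distributions \cite{ds}, size-biasing along a line of descent \cite{lpp}, and the entropy inequality for a change of measure \cite{dv}.

\section{The A-SIYS Epidemic and Its Decay Ratio}

Each of the nodes $1,\dots,n$ is susceptible ($\St$), asymptomatic ($\Xt$) or symptomatic ($\Yt$). Nodes in the last two states are called infected.

\begin{definition}[A-SIYS model \cite{hg}]
Node $i$ has parameters $a_i,\chi_i,\pi_i\in(0,1]$ and an integer $1\le m_i\le n-1$. One step consists of the following independent random choices, all based on the current states.
\begin{enumerate}
\item Node $i$ is activated with probability $\chi_ia_i$ if it is in $\Yt$, and $a_i$ otherwise. If activated, it invites a uniformly random set of $m_i$ other nodes.
\item Node $j$ accepts each invitation with probability $\pi_j$ if it is in $\Yt$, and $1$ otherwise. Two nodes share one edge, for this step only, if either accepts an invitation from the other.
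\item An edge from an $\Xt$ or $\Yt$ node to a susceptible node transmits with probability $\beta_x$ or $\beta_y$, respectively. A susceptible node that receives a transmission moves to $\Xt$.
\item (Progression.) An $\Xt$ node moves to $\St$ with probability $\delta_x$ and to $\Yt$ with probability $(1-\delta_x)\nu$. A $\Yt$ node moves to $\St$ with probability $\delta_y$.
\end{enumerate}
\end{definition}

We write $d_i=a_im_i$ and $\bar m_i=m_i/(n-1)$, and make the following assumption throughout.

\begin{assumption}\label{as}
For a fixed $\eta\in(0,1/2)$, we have $\delta_x,\delta_y,\nu\in[\eta,1-\eta]$, $\ \beta_x,\beta_y,\chi_i,\pi_i\in[\eta,1]$, and $\eta\le\frac1n\sum_id_i^2\le1/\eta$.
\end{assumption}

The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive constants that depend only on $\eta$, and $n$ is taken to be large in terms of $\eta$. Inequalities between vectors or matrices are entrywise.

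\subsection{The Linear Bound}

A \emph{type} is a pair $k=(j,\Xt)$ or $k=(j,\Yt)$, and $[k]=j$ is its node. Quantities such as $a_k,d_k,m_k$ are those of $[k]$. We set $(\beta_k,\hat\chi_k,\hat\pi_k)=(\beta_x,1,1)$ for $k=(j,\Xt)$ and $(\beta_y,\chi_j,\pi_j)$ for $k=(j,\Yt)$. As an index of a vector in $\mathbb R^{2n}$, a node $i$ stands for $(i,\Xt)$.

The state is the indicator vector $Z\in\{0,1\}^{2n}$ of the occupied types. Let $I_i$ indicate that $i$ is infected, and let $S_i=1-I_i$ and $N=\sum_iI_i$. A prime on a random quantity denotes its value one step later. One-step expectations are conditional on $Z$.

Let $T$ be the progression matrix. It is block diagonal, with the block
\[
\begin{bmatrix}(1-\delta_x)(1-\nu)&0\\(1-\delta_x)\nu&1-\delta_y\end{bmatrix}
\]
at each node. For a susceptible $i$ and an occupied $k$, we toss one transmission coin of bias $\beta_k$ whether or not the edge is present. The \emph{pull} $E^-_{ik}$ is the event that $i$ invites $[k]$, the invitation is accepted, and the coin succeeds. The \emph{push} $E^+_{ik}$ is the event that $[k]$ invites $i$ and the coin succeeds. The probabilities of these two events and of their union are
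\[
B^-_{ik}=\frac{\beta_k\hat\pi_kd_i}{n-1},\qquad B^+_{ik}=\frac{\beta_k\hat\chi_kd_k}{n-1},\qquad
B_{ik}=\beta_k\big[1-(1-a_i\bar m_i\hat\pi_k)(1-\hat\chi_ka_k\bar m_k)\big].
\]
We use these formulas for all $i$ and $k$, except that $B_{ik}=0$ if $i=[k]$. The $\Yt$ rows of all three matrices are zero. Thus $B^-$ and $B^+$ have rank one.

The matrix of \cite{hg} is $\A=T+B$, and we write $\rho=\rho(\A)$. A union bound gives
\begin{equation}\label{eq:lin}
D:=\A Z-\Eb Z'\ge0 .
\end{equation}
Let $z(t)=\Eb Z(t)$. The decay ratio $\alpha$ is the infimum of all $\gamma$ such that $\|z(t)\|=O(\gamma^t)$ for every initial state. Inequality \eqref{eq:lin} gives $z(t+1)\le\A z(t)$ and $\alpha\le\rho$, which are Theorems 1 and 2 of \cite{hg}.

\begin{remark}
The $\Xt\Xt$ block of $B$ is symmetric and its $i$-th row sum is at least $\beta_xd_i$. Hence $\rho\ge\beta_x(\frac1n\sum_id_i^2)^{1/2}$. The upper bound on $\sum_id_i^2$ in Assumption~\ref{as} therefore only requires $\rho$ to stay bounded.
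\end{remark}

Let $P$ be the transition matrix restricted to nonzero states, so that $Pf(Z)=\Eb f(Z')$ when $f(0)=0$. Since $\Pb(Z(t)\ne0)\le\|z(t)\|_1\le n\Pb(Z(t)\ne0)$, we have $\alpha=\rho(P)$. Following one infected node shows that $\rho(T)\le\alpha\le1$. We use two facts about nonnegative matrices \cite[Ch.~8]{hj}.
\begin{itemize}
\item[(F1)] There is a probability measure $\mu$ on nonzero states with $\mu(Pf)=\alpha\mu(f)$ for all $f$. In particular, $\mu(f)\ge\mu(Pf)$ if $f\ge0$.
\item[(F2)] If $f\ge0$, $f\not\equiv0$ and $Pf\ge\gamma f$, then $\alpha\ge\gamma$.
\end{itemize}

\subsection{Node Weights and Perron Vectors}

Define
\[
r_i=1+d_i,\qquad p_i=\frac{d_ir_i}{\sum_jd_jr_j},\qquad W=r^\top Z,
\]
\[
h(L)=\sum_ip_i\min(1,m_i/L),\qquad g(x)=\sum_ip_i\min(1,m_ix/n)=h(n/x).
\]
Assumption~\ref{as} gives $\sum_ir_i\asymp\sum_ir_i^2\asymp n$, $\ p_i\asymp d_ir_i/n$, $\ d_i\lesssim\sqrt n$ and $N\le W\lesssim n$. In particular $a_i\bar m_i\le1/2$. Moreover, $B\le B^-+B^+\lesssim rr^\top/n$, and $B_{ik}\asymp(d_i+d_k)/n$ for $i\ne[k]$.

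If $\psi$ is concave and nondecreasing with $\psi(0)=0$, then
\begin{equation}\label{eq:conc}
\frac1n\sum_ir_i^2\psi(r_i)\lesssim\sum_ip_i\psi(m_i).
\end{equation}
Indeed, $r_i\le2d_i\le2m_i$ when $d_i\ge1$, and the other nodes contribute at most $8\psi(1)$ in total.

\begin{lemma}\label{lem:perron}
Let $\U$ be a set of at least $n/2$ nodes, and let $b_i\ge0$ satisfy $1+b_i\asymp r_i$ on $\U$ and $\sum_{i\in\U}b_i^2\gtrsim n$. Let $\A_1=T_1+B_1$ be indexed by the types over $\U$. Suppose that $B_1$ has zero $\Yt$ rows, that $0\le B_1\lesssim rr^\top/n$, and that $(B_1)_{ik}\gtrsim(b_i+b_k)/n$ for $i\ne[k]$. There is $c_0\in(0,1/2)$, depending only on $\eta$ and these implied constants, with the following property. If $(1-c_0)T\le T_1\le T$, then $\A_1^3\gtrsim rr^\top/n$, $\ \rho(\A_1)\asymp1$, and both Perron vectors of $\A_1$ can be scaled to be $\asymp r$.
\end{lemma}

\begin{proof}
We have $(B_1^2)_{ik}\gtrsim n^{-2}\sum_{j\in\U\setminus\{i,[k]\}}(b_ib_k+b_j^2)$. If $b_i,b_k\le1$, this is $\gtrsim1/n$. Otherwise we use its first term, together with $(B_1)_{ik}$ if $i\ne[k]$. In all cases $(B_1+B_1^2)_{ik}\gtrsim r_ir_k/n$. Therefore
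\[
\A_1^3\ge T_1^3+T_1^2B_1+T_1B_1^2\ge T_1^3+c\,rr^\top/n,
\]
with $c$ independent of $c_0$. Restrict this inequality to the state, $\Xt$ or $\Yt$, whose diagonal entry in $T$ equals $\rho(T)$. The row sums show that $\rho_1=\rho(\A_1)$ satisfies $\rho_1^3\ge(1-c_0)^3\rho(T)^3+c/2$. Also $\rho_1\le\|\A_1\|_2\lesssim1$. So $\rho_1-\rho(T)\gtrsim1$ if $c_0$ is small, and $(\rho_1-T_1)^{-1}$ is block diagonal with bounded nonnegative entries.

Scale the left Perron vector $v$ so that $v^\top r=n$. Then $\rho_1^3v^\top=v^\top\A_1^3\gtrsim r^\top$ and $v^\top=v^\top B_1(\rho_1-T_1)^{-1}\lesssim r^\top$. The right vector is treated in the same way.
\end{proof}

The lemma applies to $\A$ with $b=d$. Let $u\asymp r$ and $w\asymp r$ be the left and right Perron vectors of $\A$. If $v^\top\A_1=\rho_1v^\top$ for a $2n\times2n$ matrix $\A_1$, then
\begin{equation}\label{eq:pert}
(\rho-\rho_1)\,v^\top w=v^\top(\A-\A_1)w .
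\end{equation}

\section{Gap Between the Decay Ratio and the Bound of \cite{hg}}\label{sec:gap}

Let $h_*=h(\sqrt n)$ and $\kappa=|1-\rho|+h_*$, and define
\[
\Gamma=\sum_ip_i^2+\min_{s\ge0}\Gamma_s,\qquad
\Gamma_s=\sum_{i:\,m_i>s}p_i+\frac1\kappa\sum_{i,j:\,m_i,m_j\le s}p_ip_j\log\Big(1+\frac{m_im_j}n\Big).
\]

\begin{theorem}\label{thm:gap}
There are $c,C,n_0>0$, depending only on $\eta$, such that every A-SIYS model with $n\ge n_0$ that satisfies Assumption~\ref{as} obeys
\[
\rho(\A)-C\big[(\rho(\A)-1)_++\Gamma\big]\ \le\ \alpha\ \le\ \rho(\A)-c\big[(\rho(\A)-1)_++\Gamma\big].
\]
\end{theorem}

Informally, $\sum_ip_i^2$ accounts for infection returning to a hub that is still infected. The double sum accounts for a push of size $m_i$ that saturates a later pull of size $m_j$. The first sum in $\Gamma_s$ is the cost of doing without the largest activations.

Before the proof, we record that
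\begin{equation}\label{eq:Gh}
h_*^2/\kappa\lesssim\Gamma\lesssim h_* .
\end{equation}
The upper bound holds because $\Gamma_{\sqrt n}\le h_*+h_*^2/\kappa\le2h_*$ and $p_i\lesssim\min(1,m_i^2/n)$. For the lower bound, use $\log(1+xy)\ge\frac12\min(1,x)\min(1,y)$. For every $s$, either the first sum in $\Gamma_s$ is at least $h_*/2$, or the double sum is at least $h_*^2/8$.

Write $\Delta=\rho-\alpha$. Since $\Delta\ge(\rho-1)_+$, Theorem~\ref{thm:gap} follows from the next two propositions.

\subsection{Upper Bound on the Decay Ratio}

\begin{proposition}\label{prop:up}
$\Delta\gtrsim\Gamma$.
\end{proposition}

\begin{proof}
By \eqref{eq:Gh}, we may assume that $\Delta\le h_*$ and that $\Delta$ is below any given constant. Let $\mu$ be as in (F1), and put $V=u^\top Z$ and $\bar V=\mu(V)\gtrsim1$. By \eqref{eq:lin},
\begin{equation}\label{eq:defect}
\mu(u^\top D)=\Delta\bar V .
\end{equation}
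We show that $D$ is large when $V$ is large, and then that fluctuations force $\mu$ to give weight to large values of $V$.

\emph{Step 1: saturation.} We prove that
\begin{equation}\label{eq:step1}
\sum_ip_i^2\lesssim\Delta,\qquad \mu\big(Vg(V)\big)\lesssim\Delta\bar V .
\end{equation}
Let $M=(N-1)_+$. If $i$ is infected, then $D_i=(BZ)_i\gtrsim d_iM/n$. If $i$ is susceptible, then $D_i$ is the expected number of transmissions to $i$ beyond the first. So $D_i\ge a_i\Eb(J-1)_+$, where $J$ is the number of pulls at $i$ given that $i$ is activated. Suppose that $m_i\ge2$ and $M\ge1$, and put $y=m_iM/n$. Then $\Eb[J(J-1)]\asymp y^2$ and $\Eb[J(J-1)(J-2)]\lesssim y^3$. By the Cauchy--Schwarz inequality,
\[
\Eb(J-1)_+\ge\frac{(\Eb[J(J-1)])^2}{\Eb[J^2(J-1)]}\gtrsim y\min(1,y).
\]
Together these estimates give
\begin{equation}\label{eq:D}
u^\top D\gtrsim M\sum_ip_iI_i+M\sum_{m_i\ge2}p_i\min(1,m_iM/n).
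\end{equation}

To include the nodes with $m_i=1$, we need $\mu(M^2)/n\lesssim\Delta\bar V$. This follows from \eqref{eq:defect} and \eqref{eq:D} if $\sum_{m_i\ge2}p_i\ge1/2$. Otherwise, consider a node with $m_i=1$. We have $\Eb I_i'\gtrsim d_iM/n$, and $I'_i$ is independent of the progression of the other infected nodes, of which there are at least $M$. Thus $\Eb[I_i'M']\gtrsim d_iM^2/n$, and (F1) gives $\mu(I_iM)\gtrsim d_i\mu(M^2)/n$. Since $\sum_{m_i=1}p_id_i\asymp n\sum_{m_i=1}p_i^2\ge1/4$, the first term of \eqref{eq:D} gives the required bound. In both cases,
\begin{equation}\label{eq:M}
\mu\big(Mg(M)\big)\lesssim\Delta\bar V .
\end{equation}

We next bound the mean of $Z$ under $\mu$ from below. Iterating $\alpha\mu(Z)=\A\mu(Z)-\mu(D)$ gives
\[
\alpha^3\mu(Z)=\A^3\mu(Z)-(\A^2+\alpha\A+\alpha^2)\mu(D).
\]
The subtracted vector is nonnegative, and its inner product with $r$ is $\lesssim\Delta\bar V$. Since $\A^3\gtrsim rr^\top/n$, we obtain, for all $\theta_i\in[0,1]$,
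\begin{equation}\label{eq:mix}
\sum_i\theta_id_i\,\mu(I_i)\ge\bar V\Big(c\sum_i\theta_ip_i-C\Delta\Big).
\end{equation}

Pushes from different nodes are independent, and $d^\top Z\lesssim n$. Hence $\Eb I_i'\gtrsim I_i+d^\top Z/n$ for every $i$. If $j$ is infected, then $\Eb\sum_{i\ne j}I_i'\gtrsim M+d^\top Z=W-1$, and $I_j'$ is independent of this sum. For convex nondecreasing $F$ with $F(0)=0$, Jensen's inequality gives
\begin{equation}\label{eq:spread}
\Eb[I_j'F(M')]\ge\eta F\big(c(W-1)\big)\qquad\text{whenever }I_j=1 .
\end{equation}
Taking $F(x)=x$ yields $\mu(I_jM)\gtrsim d_j\mu(I_j)$. With \eqref{eq:defect}, \eqref{eq:D} and the choice $\theta_i=p_i$ in \eqref{eq:mix}, this proves the first part of \eqref{eq:step1}. In particular, $\Delta>0$.

Now take $F(x)=\int_0^xg$. Since $g$ is concave, $F(x)\asymp xg(x)$ and $F(2x)\le4F(x)$. By (F1), \eqref{eq:M} and \eqref{eq:spread}, we have $\mu(F(W-1))\lesssim\Delta\bar V$. The choice $\theta_i=1$ in \eqref{eq:mix} gives $\mu(W-1)\gtrsim1$, so $F(1)\lesssim\mu(F(W-1))$ by Jensen's inequality. As $F(W)\le4F(W-1)+4F(1)$, the second part of \eqref{eq:step1} follows.

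\emph{Step 2: fluctuations.} Fix $L>0$. Suppose that a random variable $G\ge0$ vanishes with probability at least $\eta$, and that its nonzero values are at least $y$. Then
\begin{equation}\label{eq:noise}
-L\log\Eb e^{-G/L}\le\big(1-c\min(1,y/L)\big)\Eb G .
\end{equation}
Indeed, put $q=\Pb(G>0)$ and $x=\Eb[G\mid G>0]/L\ge y/L$. Then $\Eb e^{-G/L}\ge1-q+qe^{-x}$, and the derivative of $-\log(1-q+qe^{-x})$ in $x$ is at most $q/(1+\eta x)$. Integrating gives \eqref{eq:noise}.

For an occupied type $k$, let $\xi_k$ indicate its activation, and let $U_k$ be the contribution of node $[k]$ to $V'$. Given all these variables, the mean of $V'$ is at most $\sum_kZ_kG_k$, where
\[
G_k=U_k+\sum_{i\ne[k]}u_i\beta_k\big[1-(1-a_i\bar m_i\hat\pi_k)(1-\xi_k\bar m_k)\big].
\]
The $G_k$ are independent and $\Eb G_k=\rho u_k$. The coefficient of $\xi_k$ in $G_k$ is $\asymp m_k$. If $a_k\le1/2$, apply \eqref{eq:noise} to the term in $\xi_k$. If $a_k>1/2$, apply it to $U_k$. In either case the term has mean $\gtrsim d_k$ and nonzero values $\gtrsim m_k$. The rest of $G_k$ is independent of this term, and we apply Jensen's inequality to it. The result is
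\[
\Eb e^{-V'/L}\ge e^{-v^\top Z/L},\qquad v_k=\rho u_k-c\,d_k\min(1,m_k/L)\ge0 .
\]
Starting from $Z(0)=Z$, Jensen's inequality, \eqref{eq:lin} and Lemma~\ref{lem:perron} now give
\[
\Eb e^{-V(4)/L}\ge\exp(-v^\top\A^3Z/L)\ge\exp\big(-(\rho^4-c\,h(L))V/L\big).
\]

Let $\phi(\theta)=\mu(1-e^{-\theta V})/\bar V$. By (F1), $\alpha^4\phi(1/L)\le\phi((\rho^4-c\,h(L))/L)$. We bound the concave function $\phi$ by its tangent at $1/L$ and rearrange. With $\phi$ and its derivative $\dot\phi$ evaluated at $1/L$,
\[
c\,h(L)\dot\phi\le(1-\rho^4)(L\phi-\dot\phi)+(\rho^4-\alpha^4)L\phi .
\]
Define
\[
R(L)=1-L\phi(1/L)=\mu\big(V\psi(V/L)\big)/\bar V,\qquad\psi(x)=\int_0^1(1-e^{-tx})\,dt .
\]
The function $\psi$ is concave and increasing, and $(1-e^{-x})/2\le\psi(x)\le\min(1,x)$. Hence $R$ is nonincreasing, $LR(L)$ is nondecreasing, and $\dot\phi\ge1-2R(L)$. Also $L\phi-\dot\phi=L|\dot R(L)|$ and $L\phi\le1$. So there is a constant $C_0$ such that
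\begin{equation}\label{eq:ode}
h(L)\big(1-2R(L)\big)\le C_0\big(\kappa L|\dot R(L)|+\Delta\big)\qquad\text{for all }L>0 .
\end{equation}

\emph{Step 3: integration over scales.} The function $h$ is continuous and decreases from $1$ to $0$, so we can choose $s$ with $h(s)=4C_0\Delta$. Put $\Lambda(L)=\sum_{m_i\le s}p_i\log(1+m_i/L)$. We claim that
\begin{equation}\label{eq:R}
R(L)\gtrsim\min(1,\Lambda(L)/\kappa)\qquad\text{for all }L>0 .
\end{equation}
First let $L\le s/2$. We may assume that $R(L)\le1/4$. Then \eqref{eq:ode} gives $h(x)\le4C_0\kappa x|\dot R(x)|$ on $[L,s]$. Using $\min(1,m/x)\ge m/(x+m)$, we get
\[
4C_0\kappa R(L)\ge\int_L^sh(x)\frac{dx}x\ge\Lambda(L)-\Lambda(s)\ge\Lambda(L)/3 .
\]
The last step uses $\log(1+y)\le\frac23\log(1+2y)$ for $y\in[0,1]$. Next let $L>s/2$. We have $\Lambda(s/2)\asymp\sum_{m_i\le s}p_im_i/s\le h(s)\lesssim\kappa$. Therefore
\[
R(L)\ge\frac s{2L}R(s/2)\gtrsim\frac1\kappa\sum_{m_i\le s}\frac{p_im_i}L\ge\frac{\Lambda(L)}\kappa ,
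\]
which completes the proof of \eqref{eq:R}.

By \eqref{eq:step1} and \eqref{eq:R},
\[
\Delta\gtrsim\sum_jp_jR(n/m_j)\gtrsim\sum_jp_j\min\big(1,\Lambda(n/m_j)/\kappa\big).
\]
The set $\{j:m_j\le s,\ \Lambda(n/m_j)\le\kappa\}$ has the form $\{j:m_j\le s_1\}$ with $s_1\le s$. Then $\Gamma_{s_1}$ is at most $h(s)$ plus the last sum, so $\Gamma_{s_1}\lesssim\Delta$. With the first part of \eqref{eq:step1}, this proves the proposition.
\end{proof}

\subsection{Lower Bound on the Decay Ratio}

\begin{proposition}\label{prop:low}
$\Delta\lesssim\lambda$, where $\lambda=(\rho-1)_++\Gamma$.
\end{proposition}

\begin{proof}
We construct a function to which (F2) applies. Fix $c_0$ small enough for the two applications of Lemma~\ref{lem:perron} below. Large constants $K_0,K_1,K_2,K_3$ will be chosen in this order. Since $\rho\lesssim1$, we may assume that $\lambda$ is small in terms of all of them.

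\emph{Step 1: a subcritical auxiliary law.} There are two cases.
\begin{itemize}
\item[(A)] If $1-\rho\ge h_*$, let $s$ minimize $\Gamma_s$, and put
\[
\vartheta_i=0,\qquad\zeta=0,\qquad\varphi(x)=\frac1\kappa\sum_{m_j\le s}p_j\log(1+m_jx/n).
\]
\item[(B)] If $1-\rho<h_*$, then either $\rho-1\ge h_*$ or $\kappa\le2h_*$, so $h_*\lesssim\lambda$ by \eqref{eq:Gh}. Choose $L\in[1,\sqrt n]$ with $h(L)=K_0\lambda$, and put
\[
\vartheta_i=c_0\min(1,m_i/L),\qquad\zeta=h(L)/L,\qquad\varphi(x)=x/L .
\]
\end{itemize}
Define a one-step law $\Qb$ by modifying each infected node $i$. If $a_i\le1/2$, multiply its activation probability by $1-\vartheta_i$. If $a_i>1/2$, multiply its probabilities of being in $\Xt$ and in $\Yt$ at the next step by $1-\vartheta_i$. The relative entropy of each modified variable with respect to its original law is at most their $\chi^2$ divergence, which is $\lesssim a_i\vartheta_i^2$.

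Let $\check\A=\check T+\check B$ be the analogue of $\A$ under $\Qb$, and let $\check\rho$ be its spectral radius. By Lemma~\ref{lem:perron}, its left Perron vector satisfies $\check u\asymp r$. In case (A), $\check\A=\A$. In case (B), $B_{ik}-\check B_{ik}\gtrsim\vartheta_kd_k/n$ if $a_k\le1/2$ and $i\ne[k]$, while $T_{kk}-\check T_{kk}\gtrsim\vartheta_k$ if $a_k>1/2$. So \eqref{eq:pert} gives $\rho-\check\rho\gtrsim\sum_ip_i\vartheta_i=c_0K_0\lambda$. We fix $K_0$ so large that $1-\check\rho\gtrsim h(L)$, and absorb it into the constants from now on.

Put $q_i=r_i^2/n+a_i\vartheta_i^2$. In both cases,
\begin{gather}
\varphi(x)-\varphi(\check\rho x)\ge c\big(g(x)+\zeta x\big)-C\lambda,\qquad\sum_ip_i\min(1,\varphi(m_i))\lesssim\lambda,\label{eq:phi1}\\
\frac1n\sum_ia_i\vartheta_i^2r_i\lesssim\zeta,\qquad a_i\vartheta_i^2\le\varphi(r_i),\qquad\frac{m_k}n\sum_iq_i\lesssim\varphi(m_k).\label{eq:phi2}
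\end{gather}
In case (A), concavity and $1-\rho\ge\kappa/2$ give $\varphi(x)-\varphi(\rho x)\ge(1-\rho)x\dot\varphi(x)\ge(g(x)-\lambda)/4$. The sum in \eqref{eq:phi1} is at most $\Gamma_s$, and \eqref{eq:phi2} follows from $\varphi(m_k)\gtrsim m_k/n$. In case (B), use $g(x)\le g(L)(1+x/L)\le h(L)+\zeta x$ for \eqref{eq:phi1}, and $a_i\vartheta_i^2\le d_i\vartheta_i/L$ for \eqref{eq:phi2}.

On $\mathbb R_+^{2n}$, the function
\[
\Phi(z)=K_1q^\top z+K_2\varphi(\check u^\top z)
\]
is nondecreasing, concave and subadditive. Let $H=q^\top Z$ and $\bar Z=\check TZ+\min(\one,\check BZ)$. Then $\Eb_\Qb Z'\le\bar Z$ and $\check u^\top\bar Z\le\check\rho\,\check u^\top Z$. Since $(\check BZ)_i\lesssim r_iW/n$, inequalities \eqref{eq:conc} and \eqref{eq:phi2} give
\[
q^\top\bar Z\le(1-\eta)H+C\big(g(W)+\zeta W\big).
\]
If $K_2$ is large in terms of $K_1$, it follows from \eqref{eq:phi1} that
\begin{equation}\label{eq:drift}
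\Phi(\bar Z)\le\Phi(Z)-\eta K_1\big(H+g(W)\big)+CK_2\lambda .
\end{equation}

Let $e_l$ be the unit vector of type $l$. By \eqref{eq:phi2}, we can choose $K_3$ so that
\[
\Phi(e_l)\le x_l:=K_3\big(\varphi(r_l)+r_l^2/n\big),\qquad\Phi(\bar m_k\one)\le y_k:=K_3\varphi(m_k).
\]
We have $\sum_ir_i^4/n^2\lesssim1/n+\sum_ip_i^2\le2\sum_ip_i^2$. With \eqref{eq:conc} and \eqref{eq:phi1}, this gives
\begin{equation}\label{eq:cost}
\frac1n\sum_ir_i^2\min(1,x_i)+\sum_ip_i\min(1,y_i)\lesssim K_3\lambda .
\end{equation}

\emph{Step 2: conditioning on one event.} Each occupied type $k$ is the source of three kinds of events. These are progression to a type $l$ at the same node (including $l=k$), with target $l$, and the pulls $E^-_{ik}$ and pushes $E^+_{ik}$, with susceptible target $i$. Let $J_l$ count the events with target $l$ that occur. Then $Z'_l=\one\{J_l\ge1\}\ge J_le^{-(J_l-1)}$, so
\begin{equation}\label{eq:sum}
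\Eb\big[Z_l'e^{-\Phi(Z')}\big]\ge\sum_{E\text{ with target }l}\Pb(E)\,\Eb\big[e^{-(J_l-1)-\Phi(Z')}\,\big|\,E\big].
\end{equation}
Each such $E$ is a product event in the independent choices, and it either fixes a modified variable or does not involve it. So the relative entropy of $\Qb(\cdot\mid E)$ with respect to $\Pb(\cdot\mid E)$ is at most $CH$. Changing measure and applying Jensen's inequality, we get
\[
\log\Eb\big[e^{-(J_l-1)-\Phi(Z')}\,\big|\,E\big]\ge-\Eb_\Qb[J_l-1\mid E]-\Phi\big(\Eb_\Qb[Z'\mid E]\big)-CH .
\]

Given that a node $j$ invites a specified node, it invites any other specified node with probability at most $\bar m_j$. Hence $\Eb_\Qb[J_l-1\mid E]$ is at most $Cm_iW/n$ for the pull $E^-_{ik}$, and at most $Cr_iW/n$ for the push $E^+_{ik}$. It is zero for a progression. Conditioning on a progression or a pull does not change the law of the next state of any other node, so $\Eb_\Qb[Z'\mid E]\le\bar Z+e_l$. For a push, we add $\bar m_k\one$ to this bound to cover the other invitations of $[k]$. By subadditivity, the conditional expectation in \eqref{eq:sum} is at least
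\begin{equation}\label{eq:factors}
e^{-\Phi(\bar Z)-CH-x_l}\times
\begin{cases}
1&\text{for a progression},\\
e^{-Cm_iW/n}&\text{for }E^-_{ik},\\
e^{-y_k-Cr_iW/n}&\text{for }E^+_{ik}.
\end{cases}
\end{equation}

\emph{Step 3: the test function.} Let $\U=\{i:x_i\le c_0,\ \min(d_i,y_i)\le1\}$ and $b_i=d_i\one\{y_i\le1\}$. Let $\tilde\A$ be the matrix
\[
\diag(e^{-x})\big(T+B^-+B^+\diag(e^{-y})\big),
\]
with all rows and columns outside $\U$ set to zero. By \eqref{eq:cost}, $\sum_{i\notin\U}r_i^2+\sum_{y_i>1}d_i^2\lesssim K_3\lambda n$. As $\lambda$ is small, $|\U|\ge n/2$ and $\sum_{i\in\U}b_i^2\ge\eta n/2$. So Lemma~\ref{lem:perron} applies, with constants that do not depend on $K_1,K_2,K_3$. It gives $\tilde u^\top\tilde\A=\tilde\rho\tilde u^\top$, with $\tilde\rho\asymp1$, $\tilde u\asymp r$ over $\U$, and $\tilde u=0$ elsewhere.

The matrix $\A^\sharp=T+B^-+B^+$ dominates both $\A$ and $\tilde\A$. It satisfies $\A^\sharp r\lesssim r$ and $r^\top\A^\sharp\lesssim r^\top$, and we also have $(r^\top B^+)_k\lesssim d_k$. Therefore \eqref{eq:pert} and \eqref{eq:cost} give
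\begin{equation}\label{eq:tilde}
\rho-\tilde\rho\le C\,r^\top(\A^\sharp-\tilde\A)r/n\lesssim K_3\lambda .
\end{equation}

Set $f(Z)=(\tilde u^\top Z)e^{-\Phi(Z)}$. By \eqref{eq:sum} and \eqref{eq:factors},
\[
Pf(Z)\ge e^{-\Phi(\bar Z)-CH}\sum_{[k]\in\U}Z_k\sigma_k .
\]
Here $\sigma_k$ is obtained from the sum $\sum_l\tilde u_l\tilde\A_{lk}=\tilde\rho\tilde u_k$ by multiplying its pull terms by $S_ie^{-Cm_iW/n}$ and its push terms by $S_ie^{-Cr_iW/n}$. By \eqref{eq:conc},
\[
\tilde\rho\tilde u_k-\sigma_k\lesssim\sum_i\frac{r_i}n\Big[d_i\min\Big(1,\frac{m_iW}n\Big)+d_k\min\Big(1,\frac{r_iW}n\Big)+r_ir_kI_i\Big]\lesssim r_k\big(g(W)+H\big).
\]
The progression terms alone give $\sigma_k\gtrsim\tilde u_k$. These two bounds imply $\sigma_k\ge\tilde\rho\tilde u_ke^{-C(g(W)+H)}$. Consequently,
\[
Pf(Z)\ge\tilde\rho\,(\tilde u^\top Z)\exp\big(-\Phi(\bar Z)-C_1(H+g(W))\big),
\]
where $C_1$ does not depend on $K_1,K_2,K_3$. Choose $K_1=C_1/\eta$. Then \eqref{eq:drift} gives $Pf\ge\tilde\rho e^{-CK_2\lambda}f$. The proposition follows from (F2) and \eqref{eq:tilde}.
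\end{proof}

This completes the proof of Theorem~\ref{thm:gap}. Combining it with \eqref{eq:Gh} shows exactly when the bound of \cite{hg} is accurate.

\begin{corollary}
Consider a sequence of models with $n\to\infty$ and $\rho(\A)\le1$, satisfying Assumption~\ref{as} with a common $\eta$. Then
\[
\rho(\A)-\alpha\to0\quad\text{if and only if}\quad\sum_ip_i\min(1,m_i/\sqrt n)\to0 .
\]
If $\rho(\A)=1$, then $1-\alpha$ is of the order of this sum.
\end{corollary}

When all $m_i$ equal $m$, as in \cite{perra,opm}, we have $h_*=\min(1,m/\sqrt n)$ and $\sum_ip_i^2\lesssim m^2/n$. This gives the following special case.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:gap}, if $m_i=m$ for all $i$, then
\[
\rho(\A)-\alpha\asymp(\rho(\A)-1)_++\min\Big(1,\frac{m^2}{n|1-\rho(\A)|+m\sqrt n}\Big).
\]
\end{corollary}

\section{Asymptotic Value of the Decay Ratio}\label{sec:limit}

When $h_*$ does not tend to zero, the error of the mean-field bound does not tend to zero either. We now identify a replacement for $\rho(\A)$. Let
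\[
\A[s,t]=T+B^+\diag(\one\{m_k\le s\})+\diag(\one\{m_l\le t\})B^- .
\]
This matrix retains the pushes of size at most $s$ and the pulls of size at most $t$. Define
\[
\reff=\max_{1\le s\le n}\rho\big(\A[s,n/s]\big),\qquad
\omega=\sum_ip_i\frac{m_i}n+\sum_{i,j}p_ip_j\min\Big(\frac{m_im_j}n,\frac n{m_im_j}\Big).
\]
The quantity $\omega$ is small when, with respect to $p$, most $m_i$ are much smaller than $n$ and most products $m_im_j$ are either much smaller or much larger than $n$. We have $1/n\le\omega\le3h_*$, and $\omega$ can be small even if $h_*=1$.

\begin{theorem}\label{thm:limit}
For every $\varepsilon\in(0,1)$ there are $\omega_0,C_\varepsilon>0$, depending only on $\eta$ and $\varepsilon$, such that Assumption~\ref{as} and $\omega\le\omega_0$ imply
\[
|\alpha-\min(1,\reff)|\le\varepsilon\qquad\text{and}\qquad\|z(t)\|_1\le C_\varepsilon\,n\,(\reff+\varepsilon)^t
\]
for all $t\ge0$ and all initial states.
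\end{theorem}

In this section, $o(1)$ denotes a quantity that tends to zero as $\omega\to0$, uniformly over models and states, when $\eta$, $\varepsilon$ and the constant $K$ below are fixed.

\begin{lemma}\label{lem:trim}
Let $\A_1$ and $\A_2$ be matrices of the form $\A[s,t]$.
\begin{itemize}
\item[(a)] If $\rho(\A_1)<\gamma\lesssim1$, then $\|(\gamma-\A_1)^{-1}\|_2\lesssim(\gamma-\rho(\A_1))^{-6}$.
\item[(b)] If the node sets retained in $\A_1$ and $\A_2$ differ by $p$-mass at most $\theta$, both for pushes and for pulls, then $|\rho(\A_1)-\rho(\A_2)|\lesssim\theta^{1/12}$.
\item[(c)] Fix $K\ge1$. If $st\le K^3n$, there are $\sigma,\tau\ge1$ with $\sigma\tau=o(n)$ and $\rho(\A[\sigma,\tau])\ge\rho(\A[s,t])-o(1)$. In particular, $\rho(\A[s,t])\le\reff+o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The range $\mathcal K$ of $\A_1-T$ has dimension at most $2$, and $T$ satisfies a quadratic equation. So $\mathcal K+T\mathcal K$ is invariant under $T$ and $\A_1$, and the two matrices agree on the quotient by this space. The minimal polynomial $\Pi$ of $\A_1$ thus has degree at most $6$. The resolvent is the polynomial $(\Pi(\gamma)-\Pi(x))/((\gamma-x)\Pi(\gamma))$ evaluated at $x=\A_1$. The bound follows because $\|\A_1\|_2\lesssim1$.

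(b) The Frobenius norm of $\A_1-\A_2$ is $\lesssim\sqrt\theta$. If $\gamma=\rho(\A_2)>\rho(\A_1)$, then $1\le\|(\gamma-\A_1)^{-1}\|_2\|\A_1-\A_2\|_2$, and we apply (a).

(c) Put $\theta=\omega^{1/3}$. Let $\sigma$ be the least positive integer with $\sum_{\sigma<m_i\le s}p_i\le\theta$, and define $\tau$ from $t$ in the same way. The inequality between the spectral radii follows from (b) and monotonicity. Either $\sigma=1$ or $\sum_{\sigma\le m_i\le s}p_i>\theta$, and likewise for $\tau$. If both exceed $1$, the double sum in $\omega$ gives $\omega\ge\theta^2\min(\sigma\tau/n,K^{-3})$. Otherwise the single sum gives $\omega\ge\theta\sigma\tau/n$. Hence $\sigma\tau\le\theta n$ once $\theta<K^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
In this proof, constants may depend on $\varepsilon$, but not on $K$. It suffices to prove the theorem with $4\varepsilon$ in place of $\varepsilon$.

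\emph{Upper bound.} Choose integers $1=s_0<s_1<\dots<s_\ell=n$ such that the nodes with $s_{j-1}<m_i<s_j$ have $p$-mass at most a small constant, for each $j$. A greedy choice has $\ell\lesssim1$. For a large constant $K$, let
\[
\A_j=\A[s_j-1,\ K^3n/s_{j-1}],\qquad1\le j\le\ell .
\]
Compare $\A_j$ with $\A[s_{j-1},K^3n/s_{j-1}]$. Parts (b) and (c) of Lemma~\ref{lem:trim} give $\rho(\A_j)\le\reff+\varepsilon$ once $\omega$ is small in terms of $K$.

Put $\gamma=\reff+2\varepsilon$ and $v_j^\top=r^\top(\gamma-\A_j)^{-1}$. Then $v_j^\top\A_j\le\gamma v_j^\top$ and $v_j\ge r/\gamma$. By part (a), $\|v_j\|_2\lesssim\sqrt n$, so
\[
v_j^\top=\big(r^\top+v_j^\top(\A_j-T)\big)(\gamma-T)^{-1}\lesssim r^\top .
\]
Thus $v_j\asymp r$. For $1\le j<\ell$, let $\psi_j(x)$ equal $1$ for $x\le s_j/K^2$, equal $0$ for $x\ge s_j/K$, and be affine in $\log x$ in between. Let $\psi_\ell=1$, $f_j=(v_j^\top Z)\psi_j(W)$ and $f_0=0$. We claim that
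\begin{equation}\label{eq:tri}
Pf_j\le\gamma f_j+C_2f_{j-1}+C_2W/\log K,\qquad1\le j\le\ell,
\end{equation}
for a constant $C_2\ge1$.

Let $\Omega_j$ be the event $\{W'<s_j/K\}$ for $j<\ell$, and the sure event for $j=\ell$. For $W'>0$ we have $\psi_j(W')\le\psi_j(W)\one_{\Omega_j}+\log_+(W/W')/\log K$ and $W'\log_+(W/W')\le W$. Therefore
\[
Pf_j\le\psi_j(W)\,\Eb[v_j^\top Z'\one_{\Omega_j}]+CW/\log K .
\]
Progressions and the events retained in $\A_j$ contribute at most $v_j^\top\A_jZ\le\gamma v_j^\top Z$ to the expectation.

An omitted push has $m_k\ge s_j$, which forces $j<\ell$. Given such a push, $W'$ stochastically dominates $1+\mathrm{Bin}(m_k-1,\eta)$, whose reciprocal has mean at most $1/(\eta m_k)$. So $\Omega_j$ has conditional probability at most $1/(\eta K)$, and the omitted pushes contribute $\lesssim W/K$.

An omitted pull requires the activation of a node with $m_i>K^3n/s_{j-1}$. Over these nodes, $\sum r_ia_i=\sum r_id_i/m_i\lesssim s_{j-1}/K^3$. So the omitted pulls contribute $\lesssim\min(W,s_{j-1}/K^3)$. This minimum is at most $W/K$ if $W>s_{j-1}/K^2$. Otherwise $j\ge2$ and $\psi_{j-1}(W)=1$, so the minimum is $\lesssim f_{j-1}$. This proves \eqref{eq:tri}.

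Let $f=\sum_j(\varepsilon/C_2)^jf_j$. Since $\psi_\ell=1$, we have $f\asymp W$. By \eqref{eq:tri}, $Pf\le(\gamma+\varepsilon+C/\log K)f$. For $K$ large, $Pf\le(\reff+4\varepsilon)f$. As $N\le W\lesssim n$, this gives the bound on $\|z(t)\|_1$, and hence the upper bound on $\alpha$.

\emph{Lower bound.} Apply Lemma~\ref{lem:trim}(c) to a maximizer in the definition of $\reff$, and obtain $\sigma$ and $\tau$. If $\rho(\A[\sigma,0])\ge\rho(\A[\sigma,\tau])-\varepsilon$, let $\A_\circ=\A[\sigma,0]$, so that no pulls are retained. Otherwise let $\A_\circ=\A[\sigma,\tau]$. Write $\A_\circ=T+B_\circ^++B_\circ^-$. Its spectral radius satisfies $\rho_\circ\ge\reff-\varepsilon-o(1)$. Since $\alpha\ge\rho(T)$, we may assume that $\rho_\circ\ge\rho(T)+\varepsilon$. It remains to show that $\alpha\ge\min(1,\rho_\circ)-o(1)$.

Let $v\ge0$ be a left eigenvector for $\rho_\circ$ with $\|v\|_2=\sqrt n$, and now put $V=v^\top Z$. Let $A^+=\frac1n\sum_iv_i$, and let $A^-=\frac1n\sum v_id_i$, summed over the nodes whose pulls are retained. The identity $v^\top=v^\top(B_\circ^++B_\circ^-)(\rho_\circ-T)^{-1}$ gives
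\[
v_k\asymp A^-+A^+d_k\one\{m_k\le\sigma\}.
\]
Hence $A^-\lesssim A^+\asymp1$ and $v_k\lesssim\sigma$, and the two types at a node have comparable weights. If pulls are retained, then $v^\top=v^\top B_\circ^-(\rho_\circ-\A[\sigma,0])^{-1}$. Lemma~\ref{lem:trim}(a) then gives $A^-\gtrsim1$, and so $N\lesssim V$.

Let $L=\sqrt{\sigma n/\tau}$, so that $\sigma/L=\tau L/n=o(1)$. We apply (F2) to $f=\min(V,L)$. Let $U$ be the contribution to $V'$ of the currently infected nodes. It has mean at least $\eta^2V$ and variance $\lesssim\sigma V$. If $V\ge2L/\eta^2$, Chebyshev's inequality gives $Pf\ge(1-o(1))L$.

Suppose that $V<2L/\eta^2$. Let $J_i$ count the retained pushes and pulls that occur at a susceptible node $i$, and put $\tilde V=U+\sum_iS_iv_iJ_i$. The estimates on $v$ give $((B_\circ^++B_\circ^-)Z)_i\lesssim\tau V/n=o(1)$ for all $i$. The same bound holds for the mean of $J_i-1$ given any one retained event at $i$. Hence
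\[
\Eb\tilde V=(\rho_\circ-o(1))V,\qquad\Eb(\tilde V-V')_+\le\sum_iS_iv_i\Eb[J_i(J_i-1)]=o(V).
\]

Split $\tilde V$ into three sums: progressions grouped by source, pushes grouped by source, and pulls grouped by target. Each sum has independent terms, and each term $G$ satisfies $\Eb G^2\lesssim\sigma\Eb G$. For pushes, this is because $\Eb G^2\le(\max_iv_i+\bar m_k\sum_iv_i)\Eb G$. For pulls, $\Eb G^2\le(1+o(1))v_i\Eb G$. Thus $\operatorname{Var}\tilde V\lesssim\sigma V=o(LV)$.

If $\Eb\tilde V\le L/2$, then $\Eb(\tilde V-L)_+\le2\operatorname{Var}\tilde V/L=o(V)$. Otherwise $V\gtrsim L$, and $\Eb|\tilde V-\Eb\tilde V|=o(V)$. Since $V\lesssim f$, both cases give
\[
Pf\ge\min(\rho_\circ V,L)-o(V)\ge\big(\min(1,\rho_\circ)-o(1)\big)f .
\]
The lower bound follows from (F2).
\end{proof}

\begin{corollary}\label{cor:burst}
Consider a sequence of models with $n\to\infty$, satisfying Assumption~\ref{as} with a common $\eta$. Suppose that $m_i=m$ for all $i$, with $m/\sqrt n\to\infty$ and $m/n\to0$. Then
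\[
\alpha=\min\big(1,\ \max\{\rho(T+B^+),\rho(T+B^-)\}\big)+o(1).
\]
If the maximum stays below a constant smaller than $1$, the expected time to eradication is $O(\log n)$ from every initial state.
\end{corollary}

\begin{proof}
We have $\omega=m/n+n/m^2\to0$, and no matrix $\A[s,n/s]$ retains both pushes and pulls. The last statement follows from $\Pb(Z(t)\ne0)\le\|z(t)\|_1$.
\end{proof}

\section{The A-SIS Model and Examples}\label{sec:ex}

\subsection{Extension to the A-SIS Epidemic}

The A-SIS model \cite{opm,hg} has one infected state, with transmission probability $\beta$, recovery probability $\delta$, and adaptation parameters $\chi_i,\pi_i$. In our notation, there is one type per node, $T$ is $1-\delta$ times the identity, and $(\beta_k,\hat\chi_k,\hat\pi_k)=(\beta,\chi_k,\pi_k)$. Then $T+B$ is the matrix of the linear bound in \cite[Theorem 3]{hg}. Our proofs use only $\hat\chi_k,\hat\pi_k\in[\eta,1]$, and never that these numbers equal $1$ in state $\Xt$. Deleting the $\Yt$ coordinates therefore proves Theorems~\ref{thm:gap} and~\ref{thm:limit} for this model, provided that $\delta\in[\eta,1-\eta]$, $\beta,\chi_i,\pi_i\in[\eta,1]$, and the $d_i$ are as in Assumption~\ref{as}.

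\subsection{Comparison with the Mean-Field Bound}

\begin{example}[One matrix, two behaviors]
Let $\beta_x=\beta_y=\beta$, $\delta_x=\delta_y=\delta$, $\chi_i=\pi_i=1$, $m_i=m$ and $a_i=d/m$, with $\beta,\delta,\nu\in(0,1)$ and $d\le m$ fixed. The matrix $\A$ does not depend on $m$. Its column sums give $\rho(\A)\to1-\delta+2\beta d$, which corresponds to the threshold $\beta/\delta=1/(2d)$ of \cite{perra}. Theorem~\ref{thm:limit} gives
\[
\alpha\to\begin{cases}\min(1,\,1-\delta+2\beta d)&\text{if }m\ll\sqrt n,\\ \min(1,\,1-\delta+\beta d)&\text{if }\sqrt n\ll m\ll n.\end{cases}
\]
In the second regime the threshold is doubled. For $\beta=\delta=1/2$ and $d=3/4$, we have $\rho(\A)\to5/4$. With $m=1$, $\alpha\to1$. With $m=\lceil n^{3/4}\rceil$, $\alpha\to7/8$, and the disease is eradicated in expected time $O(\log n)$. So no function of $\A$ alone is asymptotically equal to $\alpha$ over all models satisfying Assumption~\ref{as}.
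\end{example}

\begin{example}[Power-law contacts]
Let $a_i\asymp1$ and $m_i=\lceil(n/i)^{1/(\tau-1)}\rceil$ for a fixed $\tau>3$, with the other parameters as in Assumption~\ref{as}. Here constants may depend on $\tau$. We have $h_*\asymp n^{-3/2}\sum_im_i^3$ and $\sum_ip_i^2\asymp n^{-2}\sum_im_i^4$. If $\rho(\A)=1$, Theorem~\ref{thm:gap} gives
\[
1-\alpha\asymp\begin{cases}n^{-3(\tau-3)/(2\tau-2)},&3<\tau<4,\\ n^{-1/2}\log n,&\tau=4,\\ n^{-1/2},&\tau>4.\end{cases}
\]
If $\rho(\A)\le1-\eta$, then $\min_s\Gamma_s\lesssim h_*^2\lesssim\sum_ip_i^2$ by the Cauchy--Schwarz inequality, and
\[
\rho(\A)-\alpha\asymp\begin{cases}n^{-2(\tau-3)/(\tau-1)},&3<\tau<5,\\ n^{-1}\log n,&\tau=5,\\ n^{-1},&\tau>5.\end{cases}
\]
\end{example}

\section{Discussion and Conclusion}\label{sec:end}

Under Assumption~\ref{as} and for large $n$, we have replaced the inequality $\alpha\le\rho(\A)$ of \cite{hg} by upper and lower bounds whose corrections agree up to a constant factor. When $\omega$ is small, we have also shown that $\alpha$ is close to $\min(1,\reff)$. Both results depend on how a node's contacts are divided among activations, which the mean-field matrix does not record.

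Several questions remain. We have not computed the constants, so the theorems do not give numerical guarantees for small networks. When many products $m_im_j$, or many $m_i$, are of order $n$, we know the order of $\rho(\A)-\alpha$ but not the limit of $\alpha$. Above the threshold, we do not determine how fast $1-\alpha$ tends to zero. Finally, Assumption~\ref{as} excludes the boundary cases $\nu=0$, $\beta_x=0$ and $\chi_i=\pi_i=0$ considered in \cite{hg}, which would need a separate analysis.

\end{document}
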